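# On Calibrating Any Learner within Subgroups of Random Size at Negligible Cost in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether group sufficiency can be obtained on many small subgroups without assuming that they are similar and without setting data aside. We consider binary labels, the square or cross-entropy loss, and subgroup sample sizes that are independent of each other and of the observations, with known laws on $\{1,\dots,n\}$. Let $\rho$ be the largest probability of any one size. We give a black-box procedure that corrects any learner of bounded expected risk, separately in each subgroup, using only its training data. In every subgroup the expected risk rises by at most $\eta$. The mean squared calibration error against a given finite family of Lipschitz tests is $O(\rho)$, up to factors polylogarithmic in $n/\eta$ and logarithmic in the number of tests. For uniformly distributed sizes this is the parametric rate, with no stability or complexity assumption on the learner. For $\eta$ below a small multiple of $\rho$, the order $\rho$ is optimal for every size law; for fixed sizes no vanishing bound is possible. A second version of the procedure comes within expected distance $\tilde O(\rho^{2/5})$ of an exactly sufficient score. At negligible cost in accuracy, this exponent cannot in general exceed $4/9$.

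## 1 Introduction

A risk score should mean the same thing in every subgroup of a population. Group sufficiency formalizes this requirement: once the score is known, the subgroup carries no further information about the expected label.

Shui et al. [1] asked how to obtain sufficiency together with accuracy when there are many subgroups, each with few samples. Their bound on the sufficiency gap, like the earlier one of Liu et al. [2], is small when the predictor is close to the Bayes predictor of every subgroup. They name dissimilar Bayes predictors as a limitation of their analysis. With a rich model and few samples, even a subgroup-specific predictor may be far from Bayes.

The usual remedy is to recalibrate each subgroup on held-out data. This takes training samples from the subgroups that can least spare them. Suppose that a subgroup's size is uniform on $\{1,\dots,n\}$. Holding out $k$ samples estimates a calibration residual with squared error of order $1/k$, and it can raise the risk by order $k/n$. The product is of order $1/n$, so the parametric rate can cost a constant amount of accuracy.

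We show that this trade-off disappears. The reason is a feature of multi-subgroup data that is usually simplified away: **subgroup sizes vary**. In the review data of [1], for instance, they range from 75 to 400. We model the sizes as independent random variables with known laws, and write $\rho$ for the largest probability of any one size. Our predictors use the subgroup index, and our guarantees hold in expectation over sizes and samples.

**Controlling group sufficiency.** Any learner of bounded expected risk can be corrected so that, in every subgroup, its risk rises by at most $\eta$ and its mean squared calibration error against finitely many Lipschitz tests is $\tilde O(\rho)$ (Theorem 4.1). The dependence on $1/\eta$ is polylogarithmic. For uniform sizes we can take $\eta=n^{-10}$ and still obtain squared error $\tilde O(1/n)$. Other choices of tests bound the distance to sufficiency and the sufficiency gap itself (Corollary 4.2). The subgroup distributions are arbitrary.

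**Algorithmic contribution.** The main step shows that a form of stability is almost free. Along a growing sample, the predictions of any learner can be modified so that their total squared movement is logarithmic, at a cost $\eta$ in risk (Lemma 5.1). This makes the training data reusable for calibration. The procedure calls the learner at most once per training sample.

**Matching and nearly matching lower bounds.** For every size law, either the added risk or the mean squared calibration error must be $\Omega(\rho)$ in the worst case (Theorem 6.1). Hence the largest atom of the size law determines the minimax error, up to logarithms. For the class of all Lipschitz tests, the parametric rate is unattainable at negligible cost (Theorem 6.2).

## 2 Related Work

**Group sufficiency and calibration.** The bounds of [1, 2] are stated through the distance to Bayes predictors or through excess risk. Multicalibration [3], whose sample complexity is studied in [4], does not need such closeness. These results do not compete with an arbitrary learner trained on the same sample. Histogram binning can reuse its calibration set [5], and recalibration can share information across many small tasks [6], but both take the score as given. Whether post-processing is worth the training data it consumes is asked in [7]. Błasiok et al. [8] show that loss minimization yields multicalibration for all but a few network sizes. We average over sample sizes instead and allow any learner.

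**Online recalibration.** Calibeating and its refinements [9, 10, 11] improve an arbitrary online forecaster. They control residuals pooled over rounds. The standard conversion to the batch setting returns a mixture of past predictors, and therefore pays for their smaller training sets. We control the population residual of the last predictor, conditionally on its training data.

**Stability.** Stability permits the reuse of training data [12]. Bagging stabilizes any learner [13], but each bag omits samples, and the stability guarantee depends on how many. For a fixed sample size, parities and codes obstruct inference from the training data alone [14, 15]. Our lower bounds adapt this idea.

**Sources of the technique.** Choosing a forecast by a fixed point that defeats a continuous bettor is due to [16, 17]. Markets of many such bettors appear in [18], and betting against oscillation is classical in game-theoretic probability [19]. Our estimator is a multilevel telescoping sum in the spirit of [20]. We combine these ideas by letting bettors act on the learning curve at each input.

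## 3 Preliminaries

Let $(X,Y,A)\sim\mathcal D$, with $Y\in\{0,1\}$ and $A$ in a finite set $\mathcal A$. A predictor $f(X,A)$ takes values in $[0,1]$. The predictor deployed in [1] does not use $A$. Without a similarity assumption this use is necessary: if $X$ is constant and the base rates differ, no function of $X$ is sufficient.

**Definition 3.1 (Group sufficiency gap [1, 2]).** $\mathbf{Suf}_f=\mathbb E\,\big|\mathbb E[Y\mid f]-\mathbb E[Y\mid f,A]\big|$.

The gap is discontinuous in $f$, so we also use a continuous version.

**Definition 3.2 (Distance to sufficiency).** $\mathbf{dSuf}_f=\inf\mathbb E|f-F|$, over all random scores $F\in[0,1]$ that are jointly distributed with $(X,Y,A)$ and satisfy $\mathbb E[Y\mid F,A]=F$. Every such score has gap zero.

Now fix one subgroup, with law $P$ for $(X,Y)$, and write $P\phi=\mathbb E_P\,\phi(X,Y)$.

**Definition 3.3 (Calibration error).** For a class $\mathcal G$ of tests $g:\mathcal X\times[0,1]\to[-1,1]$,
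$$\mathrm{Cal}_{\mathcal G}(f)=\sup_{g\in\mathcal G}\big|P[(y-f(x))\,g(x,f(x))]\big|.$$

For a learned $f$, this quantity is conditional on the training data. We consider three cases.

1. $\mathcal G$ is finite and each test is 1-Lipschitz in its second argument. Tests may depend on $x$, as in multicalibration.
2. $\mathcal G$ consists of all 1-Lipschitz functions $g:[0,1]\to[-1,1]$ of the score. The error is then the smooth calibration error $\mathrm{smCE}$ [16].
3. $\mathcal G=\mathcal G_B$ consists of the functions $\sum_{i=0}^B\pm\chi_i(v)$, where $\chi_i(v)=\max\{0,1-|Bv-i|\}$. This is the calibration error with interpolated bins of width $1/B$.

We use the following result of [21]. For any law of $(V,Y)$ on $[0,1]\times\{0,1\}$, the infimum of $\mathbb E|V-F|$ over couplings with $\mathbb E[Y\mid F]=F$ is at most $2\,\mathrm{smCE}$.

**Sampling.** The subgroup supplies $z_1,\dots,z_N$, where the $z_i=(X_i,Y_i)$ are i.i.d. from $P$. The size $N$ is independent of the $z_i$ and has a known law $w$ on $\{1,\dots,n\}$. Put
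$$\rho=\max_m w_m\in[1/n,1].$$
For uniform sizes $\rho=1/n$. For $N=1+\mathrm{Binomial}(n-1,1/2)$, $\rho$ has order $n^{-1/2}$.

A **base learner** maps $z_1,\dots,z_m$ to a predictor $b_m$. It may also use side information independent of $N$ and of the $z_i$, such as a random seed or the other subgroups' data. The loss $\ell$ is the square loss or the binary cross-entropy, and $R(f)=P\,\ell(f(x),y)$. All maps are measurable, and $C$ denotes an absolute constant that may change between lines.

## 4 Upper Bound of Calibration Error and Group Sufficiency Gap

**Theorem 4.1.** Let $\eta\in(0,1]$, $L\ge1$ and $\Lambda=\log(16nL/\eta)$. Take any $P$ and any base learner with $\mathbb E R(b_N)\le L$. Run Algorithm 1 with the test class of one of the three cases. It returns a predictor $f_N$ with
$$\mathbb E R(f_N)\le\mathbb E R(b_N)+\eta,$$
and, in the respective cases,

1. $\mathbb E\,\mathrm{Cal}_{\mathcal G}(f_N)^2\le C\rho\,\Lambda^3\log(2|\mathcal G|)$;
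2. $\mathbb E\,\mathrm{smCE}(f_N)\le C\rho^{2/5}\Lambda^{3/2}$;
3. $\mathbb E\,\mathrm{Cal}_{\mathcal G_B}(f_N)\le C(B\rho)^{1/4}\Lambda^{3/2}$.

In each case, the square-loss risk of $f_N$ can be estimated from $z_1,\dots,z_N$ with mean squared error at most $C\rho\Lambda^3$.

For the square loss, $L=1$ always works. The algorithm does not need to know $L$.

**Corollary 4.2.** Suppose that the subgroups are sampled independently as in Section 3, and let $\rho$ be the largest atom among their size laws. Let the base learner be any algorithm on the entire dataset with expected risk at most $L$ in each subgroup. Apply Algorithm 1 to each subgroup. Then each subgroup's expected risk rises by at most $\eta$, and the following hold.

- In case 2, $\mathbb E\,\mathbf{dSuf}_f\le C\rho^{2/5}\Lambda^{3/2}$.
- In case 3, round $f$ to $\tilde f=i/B$ with probability $\chi_i(f)$. This adds at most $1/(4B^2)$ to the square loss, and
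$$\mathbb E\,\mathbf{Suf}_{\tilde f}\le C(B\rho)^{1/4}\Lambda^{3/2}+1/B.$$

**Discussion.** The bounds contain no distance between Bayes predictors, no model complexity and no dependence on $|\mathcal A|$. For the square loss, taking $\eta=\rho$ and $B=\lceil\rho^{-1/2}\rceil$ gives an exact gap of $\tilde O(\rho^{1/8})$ at total cost $O(\rho)$. With uniform sizes, that cost is the worst-case price of holding out a constant number of samples.

## 5 Principled Approach

### 5.1 Challenge in reusing limited samples

The residuals of $b_m$ on its training data need not resemble its population residuals. On the other hand, the last $r$ samples are fresh for the predictor built $r$ steps earlier. If successive predictors move little, these samples can evaluate them. We therefore construct a whole sequence $f_1,f_2,\dots$, where $f_m$ uses only $z_1,\dots,z_m$, and force it to move little.

Put $T=2n$, $c=\eta/(4n)$, and $f_m=1/2$ for $m\le0$. Set $w_m=0$ outside $\{1,\dots,n\}$. If $w_m>0$, let $\omega_m=w_m$. Otherwise let $\omega_m=c$ and redefine $b_m=1/2$. The algorithm stops at $N$; the analysis continues it to $T$ on further i.i.d. samples.

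### 5.2 Bets as corrections

For $b\in[0,1]$ and $h\in\mathbb R$, define
$$b\oplus h=\begin{cases}\min\{1,\max\{0,b+h/2\}\}&\text{for the square loss},\\[2pt] be^h/(be^h+1-b)&\text{for the cross-entropy}.\end{cases}$$
This is continuous in $h$, and $f=b\oplus h$ satisfies
$$\ell(f,y)+h\,(y-f)\le\ell(b,y),\qquad y\in\{0,1\}.\tag{1}$$
Thus the payoff of a bet $h$ at price $f$ is covered by the improvement in loss. We use two kinds of bettors. Neither can go into debt, so the risk is preserved. Neither can become very rich, so the patterns they bet on are rare.

**Stabilizers.** For each $r\in\{1,2,4,\dots\}$ with $r\le n$, and separately at each $x$, set $W^r_m=c$ and $H^r_m=0$ for $m\le0$. For $m\ge1$, set
$$\begin{aligned}W^r_m&=W^r_{m-r}+H^r_{m-r}(f_m-f_{m-r}),\\ H^r_m&=-(f_m-\tfrac12)W^r_m,\qquad h^r_m=H^r_m-H^r_{m-r}.\end{aligned}\tag{2}$$
Each residue class modulo $r$ is one account. It profits when the prediction oscillates at lag $r$.

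### 5.3 Estimating residuals without a holdout

Choose a lag $k$ as follows. In case 1, $k=0$. In case 2, $k$ is the largest power of two not exceeding $\rho^{-3/5}$. In case 3, it is the largest power of two not exceeding $\min\{n,\sqrt{B/\rho}\}$.

For $g\in\mathcal G$ and $d\in\{k,2k\}$, define
$$U_m(g,d)=P\big[(y-f_m(x))\,g(x,f_{m-d}(x))\big].$$
Fix $m$, let $2^J\le m<2^{J+1}$, and for $s\le m$ put
$$\psi_s(x,y)=(y-f_s(x))\,g\big(x,f_{\min\{s,m-d\}}(x)\big).$$
Then $U_m=P\psi_m$. Let $P_{m,j}$ be the empirical law of the last $2^j$ of the samples $z_1,\dots,z_m$. Define $\hat U_m(g,d)$ by truncating
$$\sum_{j=0}^{J-1}P_{m,j}\big(\psi_{m-2^j}-\psi_{m-2^{j+1}}\big)+P_{m,J}\,\psi_{m-2^J}\tag{3}$$
to $[-1,1]$. Every term is evaluated on samples that its predictors have not seen. The estimate does not involve $f_m$.

**Auditor.** Put $\nu_m=(w_m+w_{m-k})/2$, a probability law on $\{1,\dots,T\}$ with atoms at most $\rho$. Choose $(g_m,d_m)$ to maximize $|\hat U_m|$. Starting from $W^0_0=c$, set
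$$\begin{aligned}h^0_m(x)&=\frac{\nu_m}{4\rho}\,W^0_{m-1}\,\hat U_m(g_m,d_m)\,g_m(x,f_{m-d_m}(x)),\\ W^0_m&=W^0_{m-1}+h^0_m(X_{m+1})\big(Y_{m+1}-f_m(X_{m+1})\big).\end{aligned}\tag{4}$$
Note that $W^0_{m-1}$ is available from $z_1,\dots,z_m$.

### 5.4 Proposed algorithm

> **Algorithm 1.** For $m=1,\dots,N$:
>
> 1. If $w_m>0$, run the base learner on $z_1,\dots,z_m$ to obtain $b_m$.
> 2. Compute $W^0_{m-1}$, $\hat U_m$ and $(g_m,d_m)$.
> 3. With $h_m=h^0_m+\sum_{r\ge1}h^r_m$, let $f_m(x)$ be the smallest solution in $[0,1]$ of
> $$f_m(x)=b_m(x)\oplus\big(h_m(x)/\omega_m\big).$$
>
> Return $f_N$.

The right-hand side in step 3 is a continuous $[0,1]$-valued function of the unknown $f_m(x)$, so a solution exists.

Training takes at most $N$ calls to the base learner, $N^2$ scalar equations and $N$ maximizations. A maximization is an enumeration in case 1, a linear program in case 2, and a choice of signs in case 3. Predicting at a new point takes $N$ scalar equations.

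The analysis has three steps, each under the assumptions of Theorem 4.1.

**Lemma 5.1 (Accuracy and stability).** We have $\mathbb E R(f_N)\le\mathbb E R(b_N)+\eta$ and $\mathbb E\log(W^0_T/c)\le\Lambda$. For every power of two $r\le n$,
$$\sum_{m=1}^T\mathbb E\,P(f_m-f_{m-r})^2\le5r\Lambda.\tag{5}$$

Write $u_m=\sup_{g,d}|U_m|$, $e_m=\sup_{g,d}|\hat U_m-U_m|$, and $\|\xi\|_\nu^2=\sum_m\nu_m\mathbb E\xi_m^2$.

**Lemma 5.2 (Estimation).**
$$\|e\|_\nu\le C\begin{cases}\sqrt{\rho\Lambda^3\log(2|\mathcal G|)}&\text{in case 1},\\ \sqrt{\rho\Lambda^3}+(\rho\Lambda/k)^{1/4}&\text{in case 2},\\ \sqrt{B\rho\Lambda^3}+\sqrt{B/k}&\text{in case 3}.\end{cases}$$

**Lemma 5.3 (Auditing).** $\|u\|_\nu^2\le32\rho\Lambda+6\|e\|_\nu^2$.

Appendices A–C prove these lemmas, Theorem 4.1 and Corollary 4.2.

## 6 Lower Bounds

Both results hold for either loss. They apply to every procedure, including randomized ones that know the family of distributions and have unlimited computation. In both, the base learner has risk at most 2 on the family.

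**Theorem 6.1.** For every size law $w$ there are a finite family of distributions and a base learner with the following property. Let $\mathcal G$ consist of the single test $g(v)=v-1/2$. Every procedure has, on some member of the family,
$$\mathbb E R(f_N)-\mathbb E R(b_N)\ge10^{-5}\rho\qquad\text{or}\qquad\mathbb E\,\mathrm{Cal}_{\mathcal G}(f_N)^2\ge10^{-5}\rho.$$

So for this test and $n^{-O(1)}\le\eta<10^{-5}\rho$, the minimax mean squared error equals $\rho$ up to powers of $\log(2n)$. If the size is fixed, then $\rho=1$, and either accuracy or calibration suffers by a constant, however large the sample is.

**Theorem 6.2.** There is $c_0>0$ such that the following holds for infinitely many $n$, with $N$ uniform on $\{1,\dots,n\}$. There are a finite family of distributions and a base learner such that every procedure has, on some member of the family,
$$\mathbb E R(f_N)-\mathbb E R(b_N)\ge c_0n^{-8/9}\qquad\text{or}\qquad\mathbb E\,\mathrm{smCE}(f_N)\ge c_0n^{-4/9}.$$

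By [21], $\mathrm{smCE}$ is also at most twice the distance to a calibrated score, so the second alternative bounds $\mathbf{dSuf}$ from below as well. The proofs are in Appendices D and E.

## 7 Conclusion

When subgroup sizes are spread out and their laws are known, an arbitrary learner can be calibrated within every subgroup on its own training data, at negligible cost in expected risk. For a fixed finite family of Lipschitz tests, the worst-case mean squared error is the largest atom of the size law, up to logarithms. Similarity between subgroups can still help the base learner to be accurate, but the calibration guarantee does not depend on it.

## Discussion on Limitations

1. The guarantees average over a random size that is independent of the observations. Theorem 6.1 rules out a vanishing guarantee at every fixed size.
2. The corrected predictor uses the subgroup index, and the base learner is retrained on prefixes of the data. Our operation counts assume exact solution of scalar equations. We report no experiments.
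3. Only case 1 is shown to be optimal in $\rho$. For smooth calibration with uniform sizes, the exponent lies between $2/5$ and $4/9$. We do not claim that the bound on the exact gap is optimal.

## References

[1] C. Shui, G. Xu, Q. Chen, J. Li, C. Ling, T. Arbel, B. Wang, C. Gagné. On learning fairness and accuracy on multiple subgroups. NeurIPS, 2022.

[2] L. Liu, M. Simchowitz, M. Hardt. The implicit fairness criterion of unconstrained learning. ICML, 2019.

[3] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[4] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[5] C. Gupta, A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. ICML, 2021.

[6] X. Li, C. Yang. Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488, 2026.

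[7] I. Globus-Harris, I. Livni Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.

[8] J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[9] D. Foster, S. Hart. "Calibeating": Beating forecasters at their own game. Theoretical Economics, 2023.

[10] Y. Chen, Z. Huang, M. Jordan, H. Luo. Calibeating made simple. arXiv:2603.22167, 2026.

[11] L. Hu, K. Tian, C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

[12] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[13] J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024.

[14] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR, 2024.

[15] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

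[16] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. JCSS, 2008.

[17] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[18] S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, J. Taylor. Logical induction. arXiv:1609.03543, 2016.

[19] G. Shafer, V. Vovk. Game-Theoretic Foundations for Probability and Finance. Wiley, 2019.

[20] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[21] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.

[22] L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. American Mathematical Monthly, 2010.

[23] A. Shamir. How to share a secret. Communications of the ACM, 1979.

## Appendix A: Accuracy and Stability

**Proof of (1).** For the square loss, projection onto $[0,1]$ gives $(b+h/2-f)(y-f)\le0$. Hence
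$$h(y-f)\le2(f-b)(y-f)\le(y-b)^2-(y-f)^2.$$
The cross-entropy is convex in the logit, with derivative $f-y$ at $f$. If $0<b<1$, the logits of $f$ and $b$ differ by $h$, so (1) is the tangent inequality at $f$. If $b\in\{0,1\}$, then $f=b$ and (1) is immediate. ∎

**Proof of Lemma 5.1.**

*Step 1: payoffs.* Each update multiplies an account by a factor in $[1/2,3/2]$. All accounts are therefore positive, and all bets are bounded.

Fix $x$, $y$ and $r$, and let $G_m=W^r_m+H^r_m(y-f_m)$. By (2),
$$G_m-G_{m-r}=h^r_m(y-f_m),\qquad G_m\ge W^r_m/2,$$
and $G_m=c$ for $m\le0$. Summing over $m$,
$$\sum_{m=1}^Th^r_m(y-f_m)\ge\sum_{m=T-r+1}^{T}\big(\tfrac12W^r_m-c\big).$$
For the auditor, $z_{m+1}$ is independent of $h^0_m$ and $f_m$. Therefore
$$\sum_{m=1}^T\mathbb E\,P[h^0_m(y-f_m)]=\mathbb EW^0_T-c.$$

*Step 2: the budget.* There are at most $1+\sum_r r\le2n$ accounts, with total initial value at most $\eta/2$. Rounds with $w_m=0$ contribute at most $Tc=\eta/2$ to $\sum_m\omega_mR(b_m)$, since the constant $1/2$ has loss below 1.

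Apply (1) with $h=h_m/\omega_m$, multiply by $\omega_m$, integrate and sum over $m$. This gives
$$\mathbb ER(f_N)+\mathbb EW^0_T+\frac12\sum_{r\ge1}\sum_{m=T-r+1}^T\mathbb E\,PW^r_m\le\mathbb ER(b_N)+\eta.$$
The risk bound follows. Also, every final account has mean at most $2(L+1)\le4L$. By Jensen's inequality, the mean of $\log(W/c)$ is at most $\log(4L/c)=\Lambda$ for each final account $W$.

*Step 3: movement increases wealth.* Let $s=f_{m-r}-1/2$ and $s'=f_m-1/2$. Then $W^r_m/W^r_{m-r}=1+t$, where
$$t=-s(s'-s)=\tfrac12\big((s'-s)^2+s^2-s'^2\big),\qquad|t|\le\tfrac12|s'-s|\le\tfrac12.$$
Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\log(W^r_m/W^r_{m-r})\ge\tfrac14(f_m-f_{m-r})^2+\tfrac12(s^2-s'^2).$$
Along a residue class, the last term telescopes to at least $-1/8$. Summing over the $r$ classes and using Step 2 bounds the left side of (5) by $4r(\Lambda+1/8)\le5r\Lambda$. ∎

## Appendix B: Estimation and Auditing

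**Proof of Lemma 5.2.**

*Step 1: two empirical-process bounds.* Let $P_r$ be the empirical law of $r$ independent samples. Fix predictors $f,f'$ and a function $\xi(x,y)\in[-1,1]$. We claim that
$$\mathbb E\sup_g\big|(P_r-P)[\xi\,g(x,f)]\big|^2\le\frac{\Gamma\,P\xi^2}{r},\tag{6}$$
$$\mathbb E\sup_g\big|(P_r-P)[\xi\,(g(x,f)-g(x,f'))]\big|^2\le\frac{\Gamma\,P|f-f'|^\alpha}{r}.\tag{7}$$
Here $(\Gamma,\alpha)$ is $(C\log(2|\mathcal G|),2)$ in case 1, $(4,1)$ in case 2, and $(CB,0)$ in case 3. We read $P|f-f'|^0$ as 1.

Cases 1 and 3 follow from Nemirovski's inequality [22]: independent random vectors $\zeta_i\in\mathbb R^p$ satisfy
$$\mathbb E\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|_\infty^2\le C\log(2p)\sum_i\mathbb E\|\zeta_i\|_\infty^2.$$
In case 2, write $g(v)=g(0)+\int_0^1g'(\tau)\mathbf 1\{\tau<v\}\,d\tau$, with $|g'|\le1$. The supremum in (6) is at most
$$|(P_r-P)\xi|+\int_0^1\big|(P_r-P)[\xi\mathbf 1\{\tau<f\}]\big|\,d\tau,$$
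which has $L^2$ norm at most $2\sqrt{P\xi^2/r}$. The squared supremum in (7) is at most
$$\int_0^1\big|(P_r-P)[\xi(\mathbf 1\{\tau<f\}-\mathbf 1\{\tau<f'\})]\big|^2d\tau,$$
which has mean at most $P|f-f'|/r$.

*Step 2: decomposition.* Truncation cannot increase the error, because $|U_m|\le1$. There are at most two values of $d$, so we may fix one. The difference between $U_m$ and (3) is
$$P(\psi_m-\psi_{m-1})+\sum_{j<J}(P-P_{m,j})(\psi_{m-2^j}-\psi_{m-2^{j+1}})+(P-P_{m,J})\psi_{m-2^J}.$$
We bound the $\|\cdot\|_\nu$ norm of the supremum over $g$ of each term. A term with $j\ge J$ in the middle sum is read as zero. Since $\nu_m\le\rho$, inequality (5) gives, for every shift $i\ge0$,
$$\sum_m\nu_m\,\mathbb E\,P(f_{m-i}-f_{m-i-r})^2\le5\rho r\Lambda.\tag{8}$$

*First term.* We have $|\psi_m-\psi_{m-1}|\le2|f_m-f_{m-1}|$. For $d=0$ this uses the Lipschitz condition; for $d\ge1$ the test factor is the same in both functions. By (8), the norm is at most $C\sqrt{\rho\Lambda}$.

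*Last term.* Condition on the side information and $z_1,\dots,z_{m-2^J}$. By (6), the squared norm is at most $\sum_m2\Gamma\nu_m/m\le C\Gamma\rho\Lambda$.

*Middle terms.* Put $s=m-2^j$ and $s'=m-2^{j+1}$, and let $\bar g_s=g(x,f_{\min\{s,m-d\}})$. Then
$$\psi_s-\psi_{s'}=(f_{s'}-f_s)\,\bar g_{s'}+(y-f_s)(\bar g_s-\bar g_{s'}).$$
Condition on the side information and $z_1,\dots,z_s$. The functions above are then fixed, and the samples in $P_{m,j}$ are independent of them. Note that $2^j\le n$.

By (6) and (8), the first summand has squared norm at most $5\Gamma\rho\Lambda$.

The lag $d$ is zero or a power of two. If $2^j<d$, then $s'\ge m-d$ and the second summand vanishes. If $2^j\ge d$, its two test factors are $g(x,f_s)$ and $g(x,f_{s'})$. By (7), (8) and Jensen's inequality, its squared norm is then at most $\Gamma\,2^{-j}(5\rho\Lambda2^j)^{\alpha/2}$.

*Step 3: summation.* There are $O(\Lambda)$ values of $j$. The triangle inequality gives
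$$\|e\|_\nu\le C\sqrt{\Gamma\rho\Lambda^3}+C\sqrt\Gamma\,(\rho\Lambda)^{\alpha/4}\sum_{j\ge0:\;k\le2^j\le n}2^{-j(2-\alpha)/4}.$$
For $\alpha=2$ the sum is $O(\Lambda)$. For $\alpha=1$ it is $O(k^{-1/4})$, and for $\alpha=0$ it is $O(k^{-1/2})$. These are the three claims. ∎

**Proof of Lemma 5.3.** Let $\hat u_m=|\hat U_m(g_m,d_m)|$ and $q_m=\nu_m/(4\rho)\le1/4$. By (4), $W^0_m/W^0_{m-1}=1+t$ with $|t|\le q_m\hat u_m$. Given the side information and $z_1,\dots,z_m$, the mean of $t$ is
$$q_m\hat U_m(g_m,d_m)\,U_m(g_m,d_m)\ge q_m(\hat u_m^2-\hat u_me_m).$$
Using $\log(1+t)\ge t-t^2$,
$$\mathbb E\log\frac{W^0_m}{W^0_{m-1}}\ge q_m\,\mathbb E\big[\tfrac34\hat u_m^2-\hat u_me_m\big]\ge q_m\,\mathbb E\big[\tfrac14\hat u_m^2-\tfrac12e_m^2\big].$$
Summing and applying Lemma 5.1 gives $\|\hat u\|_\nu^2\le16\rho\Lambda+2\|e\|_\nu^2$. Finally, $u_m^2\le2\hat u_m^2+2e_m^2$. ∎

## Appendix C: Upper Bound of Group Sufficiency Gap

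**Proof of Theorem 4.1.** The risk bound is part of Lemma 5.1. By Lemma 5.3, $\|u\|_\nu$ satisfies the bounds of Lemma 5.2 with a larger constant. The definition of $\nu$ gives $\mathbb Eu_N+\mathbb Eu_{N+k}\le2\|u\|_\nu$.

*Case 1.* Here $k=0$, $\nu=w$ and $u_m=\mathrm{Cal}_{\mathcal G}(f_m)$, so the claim follows.

*Case 2.* Expanding the definitions gives the identity
$$\begin{aligned}P[(y-f_m)g(f_m)]={}&U_{m+k}(g,k)+U_m(g,k)-U_{m+k}(g,2k)\\&+P\big[(f_{m+k}-f_m)(g(f_m)-g(f_{m-k}))\big].\end{aligned}$$
For every $g$, the last term is at most $P\big[|f_{m+k}-f_m|\,|f_m-f_{m-k}|\big]$ in absolute value. By Cauchy–Schwarz and (5), this bound has expectation at most $5\rho k\Lambda$ at $m=N$. Therefore
$$\mathbb E\,\mathrm{smCE}(f_N)\le C\big(\sqrt{\rho\Lambda^3}+(\rho\Lambda/k)^{1/4}+\rho k\Lambda\big).$$
Since $k$ is within a factor 2 of $\rho^{-3/5}$, this is at most $C\rho^{2/5}\Lambda^{3/2}$.

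*Case 3.* The claim is trivial if $B\rho>1$. Otherwise $\sqrt{B/\rho}\le n$, so $k$ is within a factor 2 of $\sqrt{B/\rho}$. We have
$$P[(y-f_m)g(f_m)]=U_{m+k}(g,k)+P[(f_{m+k}-f_m)g(f_m)].$$
By (5),
$$\mathbb E\,\mathrm{Cal}_{\mathcal G_B}(f_N)\le C\big(\sqrt{B\rho\Lambda^3}+\sqrt{B/k}+\sqrt{\rho k\Lambda}\big)\le C(B\rho)^{1/4}\Lambda^{3/2}.$$

*Risk estimation.* Use (3) with $\psi_s=(y-f_s)^2$, and average over $w$ instead of $\nu$. Now $|\psi_s-\psi_{s'}|\le2|f_s-f_{s'}|$. By the variance formula for a sample mean and (5), each of the $O(\Lambda)$ terms in the decomposition of Appendix B has $L^2$ norm at most $C\sqrt{\rho\Lambda}$. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 to each subgroup, with the other subgroups' data as side information. The bound on $\mathbf{dSuf}$ follows by applying the result of [21] within each subgroup and averaging over $A$.

The rounding is unbiased, has conditional variance at most $1/(4B^2)$, and satisfies $\mathbb E|\tilde f-f|\le1/(2B)$. This gives the bound on the loss. Within one subgroup,
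$$\mathbb E\big|\mathbb E[Y\mid\tilde f]-\tilde f\big|=\sum_i\big|P[(y-i/B)\chi_i(f)]\big|\le\mathrm{Cal}_{\mathcal G_B}(f)+\frac1{2B}.$$
Over the population, the triangle and Jensen inequalities give $\mathbf{Suf}_{\tilde f}\le2\,\mathbb E\big|\mathbb E[Y\mid\tilde f,A]-\tilde f\big|$. Combining the two bounds proves the claim. ∎

## Appendix D: Lower Bound for One Test

In both lower bounds we draw $P$ from a prior on a finite family. The base learner is the posterior mean, $b_m(x)=\mathbb E[Y\mid X=x,z_1,\dots,z_m]$. With expectations now including the prior, every procedure satisfies
$$\mathbb E[R(f_N)-R(b_N)]\ge\mathbb E\,P(f_N-b_N)^2.\tag{9}$$
This is an equality for the square loss. For the cross-entropy it follows from Pinsker's inequality.

**Proof of Theorem 6.1.** Choose $m$ with $w_m=\rho$. Let $X$ be uniform on $\mathbb F_2^{m+1}$ and $Y=\langle\theta,X\rangle$. Under the prior, the coordinates of $\theta$ are independent, $\theta_0=1$ with probability $1/3$, and $\theta_1,\dots,\theta_m$ are uniform. Every posterior prediction is either exactly correct or in $[1/3,2/3]$, so the base risk is below 2.

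Suppose that $N=m$. With probability $\prod_{i=1}^m(1-2^{-i})>1/4$, coordinates $1,\dots,m$ of the samples form an invertible matrix. Exactly two parameters then fit the sample. They differ in $\theta_0$, so their posterior probabilities are $2/3$ and $1/3$.

The two parameters agree on half of the domain, where $b_m=y$. On the other half, $(y-b_m)(b_m-1/2)$ equals $1/18$ if the likelier parameter is true, and $-1/9$ otherwise. Thus $\mathrm{Cal}_{\mathcal G}(b_m)\ge1/36$ on this event, and
$$\mathbb E\,\mathrm{Cal}_{\mathcal G}(b_N)^2\ge\rho/5184.$$

The map $v\mapsto(y-v)(v-1/2)$ is $3/2$-Lipschitz. By (9),
$$\rho/5184\le2\,\mathbb E\,\mathrm{Cal}_{\mathcal G}(f_N)^2+\tfrac92\,\mathbb E[R(f_N)-R(b_N)].$$
Some $\theta$ satisfies this inequality without averaging over the prior. For that $\theta$, one of the two stated bounds holds. ∎

## Appendix E: Lower Bound for Smooth Calibration

**Proof of Theorem 6.2.** Let $B$ be a large integer, $n=B^9$ and $\delta=1/(16B)$. We construct a prior for which $\mathbb E\,\mathrm{smCE}(b_N)\ge c_1B^{-4}$, with $c_1>0$ absolute.

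This suffices. Each map $v\mapsto(y-v)g(v)$ is 2-Lipschitz, so (9) gives
$$\mathbb E\,\mathrm{smCE}(f_N)+2\sqrt{\mathbb E[R(f_N)-R(b_N)]}\ge c_1n^{-4/9}.$$
One of the two terms is at least half of the right side, and the corresponding bound then holds for some member of the family.

In the construction, the label probability is the endpoint of a random walk, and its steps become learnable one at a time. During each step, many score levels contain a cell in which the learner is unsure whether a pattern is real.

*Step 1: the distributions.* Take a prime $q\ge n^3$. The covariate contains the following independent uniform variables:

- $u\in\mathbb F_q\setminus\{0\}$ and $\iota\in\{1,\dots,B\}$;
- $a_j\in\{1,\dots,B^2\}$ for $j\le B^2$;
- signs $\varepsilon_{j,i}$ for $j\le B^2$ and $i\le\max_\gamma D_\gamma$, where the integers $D_\gamma$ are fixed in Step 4.

Put $v_0=1/2+\iota\delta$. If $v_{j-1}\in\{1/4,3/4\}$, put $v_j=v_{j-1}$. Otherwise the point lies in the *cell* $\gamma=(j,v_{j-1},a_j)$ of phase $j$, and
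$$v_j=v_{j-1}+\delta\,s_j(u)\,\varepsilon_{j,\theta_\gamma}.$$
The label is Bernoulli with mean $v_{B^2}$. Under the prior, the masks $s_j:\mathbb F_q\to\{\pm1\}$ and the indices $\theta_\gamma\in\{1,\dots,D_\gamma\}$ are independent and uniform. All label probabilities lie in $[1/4,3/4]$, so the base risk is below 2.

For all parameter values, $(v_j)$ is a stopped simple random walk. Cell masses $\mu_\gamma$ therefore do not depend on the parameters. By induction, each interior level has mass at most $1/B$, so $\mu_\gamma\le B^{-3}$.

By Kolmogorov's inequality, the walk stops with probability at most $B^2\delta^2/(3/16)^2=1/9$. There are fewer than $8B$ interior levels. Those of mass below $1/(16B)$ have total mass below $1/2$, so at least $B/3$ levels have mass at least $1/(16B)$. For each phase $j$, select at least $B/12$ such levels of $v_{j-1}$, pairwise at least $4\delta$ apart.

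*Step 2: information released by the covariates.* For each cell, draw $S=KB^2$ *hints*, where $K$ is a large constant integer. A hint is a vector $h\in\{\pm1\}^{D_\gamma}$ with independent coordinates. All are uniform except coordinate $\theta_\gamma$, which has mean $1/20$. Hints are independent given the indices. Also draw independent counts $\kappa_\gamma$, uniform on $\{0,\dots,S\}$.

The $j$th secret consists of the mask $s_j$, the counts $\kappa_\gamma$ and first $\kappa_\gamma$ hints of the phase-$j$ cells, and all indices of phase $j-1$. Encode it as a vector over $\mathbb F_q$. Following [23], make it the constant term of a polynomial $p_j$ of degree at most $(j-1)B^7$, whose other coefficients are independent and uniform. Append all values $p_j(u)$ to the covariate. The resulting family of distributions is finite.

Fix $j$ and $m$ with $(j-1)B^7<m<jB^7$. Condition on the $m$ sampled values of $u$ being distinct, which has probability at least $1/2$. The sample then determines the first $j$ secrets. The values of the later polynomials at distinct points are uniform and independent of all secrets, even when one test point is added.

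*Step 3: the posterior.* Averaging over the later masks makes the labels independent Bernoulli variables with means $v_j(X_l)$. The posterior of the phase-$j$ indices is therefore a product over cells. For a cell $\gamma$ at level $v$, its weights are
$$\pi_\gamma(i)\propto M_\gamma(i)\prod_{t\le\kappa_\gamma}\Big(1+\frac{h^t_i}{20}\Big),\qquad M_\gamma(i)=\prod_{l:X_l\in\gamma}\Big(1+\delta s_j(u_l)\varepsilon^{(l)}_{j,i}\frac{Y_l-v}{v(1-v)}\Big).$$
Here $h^t$ is the cell's $t$th hint, and $u_l,\varepsilon^{(l)}$ belong to sample $l$. At a point of $\gamma$ with a previously unseen $u$,
$$b_m(x)=v+\delta s_j(u)\sum_i\pi_\gamma(i)\,\varepsilon_{j,i}.\tag{10}$$

*Step 4: an undecided cell is likely.* Call a cell *undecided* if $\max_i\pi_\gamma(i)\in[0.6,0.7]$.

The variable $\log M_\gamma(\theta_\gamma)$ is a sum of $m$ i.i.d. terms. Each has mean $I_\gamma\in[0,CB^{-5}]$ and second moment at most $CB^{-5}$, because $\mu_\gamma\delta^2\le B^{-5}$. These moments do not depend on the list sizes $D_\gamma$. Put $\lambda_\gamma=(j-1)B^7I_\gamma$. Chebyshev's inequality gives an absolute $K_0$ such that
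$$|\log M_\gamma(\theta_\gamma)-\lambda_\gamma|\le K_0B^2\tag{11}$$
with probability at least $0.99$. Set $\tau=\exp(\lambda_\gamma+K_0B^2)$ and $D_\gamma=\lceil100\tau\rceil$.

First use no hints, and let $\hat\theta$ maximize the posterior weight. The quantity $M_\gamma(i)$ is the likelihood ratio against the law $\mathbb P_0$ under which the cell's labels are Bernoulli with mean $v$. Hence
$$\mathbb P\big(\hat\theta=\theta_\gamma,\ M_\gamma(\theta_\gamma)\le\tau\big)\le\frac{\tau}{D_\gamma}\sum_i\mathbb P_0(\hat\theta=i)\le0.01.$$
The expected maximal weight equals $\mathbb P(\hat\theta=\theta_\gamma)\le0.02$. So the maximal weight is below $0.6$ with probability at least $29/30$.

Next use all $S$ hints. Each adds to the logarithm of the true index's unnormalized weight a bounded independent variable with positive mean. For large $K$, their sum exceeds $2K_0B^2+20$ with probability at least $0.99$. Together with (11), this makes the true unnormalized weight at least $e^{20}D_\gamma/101$. Each false index has unnormalized weight of mean 1, so the false weights total at most $100D_\gamma$ with probability at least $0.99$. The maximal normalized weight thus exceeds $0.7$ with probability at least $0.97$.

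One hint multiplies a normalized weight by at most $21/19<7/6$. With probability at least $1/2$, therefore, some count in $\{0,\dots,S\}$ makes the cell undecided.

Let $G$ be the number of the $B^2$ cells at a given level for which such a count exists. Then $\mathbb EG\ge B^2/2$. The counts $\kappa_\gamma$ are independent of each other and of the variables that determine these events. By concavity in $G$, the level contains an undecided cell with probability at least
$$\mathbb E\Big[1-\Big(1-\frac1{S+1}\Big)^G\Big]\ge\frac12\Big[1-\Big(1-\frac1{S+1}\Big)^{B^2}\Big]\ge c_2>0.$$

*Step 5: undecided cells cause miscalibration.* For a selected level $v$, define
$$g_v(t)=\operatorname{sign}(t-v)\max\big\{0,\ \delta-\big||t-v|-\delta\big|\big\}.$$
This equals $t-v$ on $[v-\delta,v+\delta]$ and vanishes outside $(v-2\delta,v+2\delta)$. Every signed sum over selected levels is an admissible test. Writing $V_v=P[(y-b_m)g_v(b_m)]$, we obtain $\mathrm{smCE}(b_m)\ge\sum_v|V_v|$.

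Condition on the sample and the phase-$j$ indices. Previously seen values of $u$ have mass $O(n/q)$. At all other points, the conditional mean of the label is $v_j$, and $b_m$ is given by (10), or equals $v_j$ if the walk stopped before phase $j$. The conditional mean of $V_v$ is therefore
$$\sum_\gamma T_\gamma(\theta_\gamma)+O(n/q),$$
where the sum is over phase-$j$ cells and each function $T_\gamma$ is determined by the sample. For a cell at level $v$, orthogonality of the signs $\varepsilon_{j,i}$ gives
$$T_\gamma(i)=\mu_\gamma\delta^2\Big(\pi_\gamma(i)-\sum_{i'}\pi_\gamma(i')^2\Big).$$

Suppose that one such cell $\gamma$ is undecided, and let $\theta,\theta'$ be independent draws from $\pi_\gamma$. With probability at least $2(0.6)(0.3)$, exactly one of them is the heaviest index, and their weights then differ by at least $0.2$. The summands are independent given the sample, so
$$\mathbb E\Big[\Big|\sum_{\gamma'}T_{\gamma'}(\theta_{\gamma'})\Big|\ \Big|\ \text{sample}\Big]\ge\tfrac12\,\mathbb E|T_\gamma(\theta)-T_\gamma(\theta')|\ge0.036\,\mu_\gamma\delta^2.$$
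At a selected level, $\mu_\gamma\delta^2\ge B^{-5}/16^3$. Jensen's inequality and Step 4 now give $\mathbb E|V_v|\ge c_3B^{-5}-O(n/q)$ for an absolute $c_3>0$.

Sum over the at least $B/12$ selected levels, and note that $Bn/q=o(B^{-4})$. At least half of the sizes $m\le n$ lie strictly inside a phase, and the sampled values of $u$ are distinct with probability at least $1/2$. Hence $\mathbb E\,\mathrm{smCE}(b_N)\ge c_1B^{-4}$ for all large $B$. ∎
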